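# A SHORT PROOF OF A MULTIPLIER RULE IN SET-VALUED OPTIMIZATION WITH VARIABLE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durea, Florea, Maxim and Strugariu gave an approximate multiplier rule for points that are locally nondominated with respect to an enlargement of a variable ordering cone. We give a short proof of their theorem, by applying the extremal principle to a sequence of fixed cones and taking one weak-star limit. For Asplund spaces, an objective with locally closed graph, and convex enlargements of uniform width that differ from the whole space, the proof gives an exact multiplier at the reference point. This multiplier is uniformly positive on the lower limit of the ordering cones, which is assumed to contain a nonzero element. The reflexivity, Lipschitz-type and weak closedness assumptions of the original theorem are not needed.

**Keywords.** Coderivative; Cone enlargements; Extremal principle; Nondominated points; Variable order.

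## 1. Introduction and Preliminaries

In this paper, we revisit the main optimality result of Durea, Florea, Maxim and Strugariu [1, Theorem 5.1]. Its setting is that of [2]: a set-valued map $F$ is minimized with respect to a cone $K(x)$ that depends on the decision variable $x$. At a point that is locally nondominated with respect to an enlargement of $K$, the theorem provides, under assumptions recalled in Corollary 4.1, approximate multipliers that are nonnegative on an enlargement of the lower limit $Q$ of $K$.

The argument in [1] first converts nondomination into approximate minimality with respect to $Q$. It then constructs a bounded base for $Q$, separates two cones, scalarizes by the Gerstewitz functional, and applies the Ekeland principle and a subdifferential sum rule. We replace this chain by one observation. Intersecting the *enlarged* cones over smaller and smaller neighborhoods gives fixed cones for which the reference point is an *exact* local minimum, and these cones eventually contain a ball around any given nonzero element of $Q$. What remains is the classical treatment of a fixed cone by the extremal principle (see [3, 4, 5]) and a passage to the limit.

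Section 2 contains the only estimate on enlargements that we need, and Section 3 constructs the fixed cones. In Section 4 we prove the exact multiplier rule, deduce [1, Theorem 5.1], and compare the two proofs. No result of [1] is used.

Throughout, $X$ and $Y$ are real Banach spaces, and $X\times Y$ carries the sum norm. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $D_X$ for the closed unit ball, and $d(x,A)$ for the distance to a set $A$. The symbols $\operatorname{int}A$, $\operatorname{cl}A$ and $\operatorname{cone}A$ denote the interior, the closure and the set $[0,\infty)A$. For a cone $C\subset Y$, we put
$$C^+=\{y^*\in Y^*\mid y^*(c)\ge0,\ \forall c\in C\}.$$
The graph of $F:X\rightrightarrows Y$ is $\operatorname{Gr}F$. The lower limit of $K:X\rightrightarrows Y$ at $\bar x$ is
$$\operatorname*{Liminf}_{x\to\bar x}K(x)=\{q\in Y\mid d(q,K(x))\to0\text{ as }x\to\bar x\},$$
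where $x=\bar x$ is allowed. If the values of $K$ near $\bar x$ are closed convex cones, this set is a closed convex cone contained in $K(\bar x)$.

## 2. Cone Enlargements

Let $C\subset Y$ be a closed convex cone, $C\neq\{0\}$. A *base* of $C$ is a convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $C=\operatorname{cone}\Theta$. The cone is *well-based* if it has a bounded base. Equivalently, there are $\ell\in Y^*$ and $\alpha>0$ with
$$\ell(y)\ge\alpha\|y\|,\quad\forall y\in C. \tag{2.1}$$

**Definition 2.1** ([1, Definition 2.2]). Let $\ell$ satisfy (2.1), let $A_\ell=\{y\in Y\mid\ell(y)=1\}$, and let $\varepsilon>0$. The *fourth type enlargement* of $C$, built with $\ell$, is
$$C^{(4)\varepsilon}=\operatorname{cone}\{u\in A_\ell\mid d(u,C\cap A_\ell)\le\varepsilon\}.$$

This cone is convex, because it is generated by a convex set. It differs from $Y$, because $\ell$ is nonnegative on it.

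**Lemma 2.1.** *There is $\rho>0$, depending only on $\alpha$, $\|\ell\|$ and $\varepsilon$, such that $D(k,\rho\|k\|)\subset C^{(4)\varepsilon}$ for all $k\in C$.*

*Proof.* Choose $s>0$ with $2s\|\ell\|\le1$ and $2s(1+\|\ell\|/\alpha)\le\varepsilon$, and put $\rho=\alpha s$. The case $k=0$ is trivial, so by homogeneity we may assume $\ell(k)=1$. Then $\|k\|\le1/\alpha$. If $\|h\|\le\rho\|k\|$, then $\|h\|\le s$, so $\ell(k+h)\ge1/2$ and
$$\left\|\frac{k+h}{\ell(k+h)}-k\right\|=\frac{\|h-\ell(h)k\|}{\ell(k+h)}\le2s\left(1+\frac{\|\ell\|}{\alpha}\right)\le\varepsilon .$$
Hence $k+h\in C^{(4)\varepsilon}$. $\square$

**Remark 2.1.** The property in Lemma 2.1 is Krasnoselskiĭ's "plastering" of a cone [6]. For this enlargement it is also obtained, by a longer computation, in the proof of [1, Proposition 2.1 (iii)].

## 3. From Variable Order to a Sequence of Fixed Orders

Let $F,K,P:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{Gr}F$. Here $K$ is the ordering map and $P$ is its enlargement. From now on,
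$$Q=\operatorname*{Liminf}_{x\to\bar x}K(x).$$

**Definition 3.1.** (i) The point $(\bar x,\bar y)$ is a *local nondominated element* of $F$ with respect to $P$ if, for all $x$ near $\bar x$,
$$(F(x)-\bar y)\cap(-P(x))\subset\{0\}. \tag{3.1}$$

(ii) Let $\rho>0$. We call $P$ a *$\rho$-enlargement of $K$ near $\bar x$* if, for all $x$ near $\bar x$, the set $P(x)$ is a convex cone different from $Y$ and
$$D(k,\rho\|k\|)\subset P(x),\quad\forall k\in K(x). \tag{3.2}$$

**Proposition 3.1.** *Suppose that the conditions in both parts of Definition 3.1 hold for all $x\in B(\bar x,r)$. For $n\geq 1$, put*
$$U_n=B(\bar x,r/n),\qquad C_n=\bigcap_{x\in U_n}P(x).$$
*Then:*

(i) *$C_n$ is a convex cone different from $Y$, and $(F(x)-\bar y)\cap(-C_n)\subset\{0\}$ for all $x\in U_n$;*

(ii) *if $q\in Q$ and $0<s<\rho\|q\|$, then $D(q,s)\subset C_n$ for all large $n$.*

*Proof.* (i) The set $C_n$ is an intersection of convex cones, and $C_n\subset P(x)$ for $x\in U_n$. Now use $P(x)\neq Y$ and (3.1).

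(ii) Since $q\in Q$, for every $x$ close enough to $\bar x$ there is $k\in K(x)$ with $(1+\rho)\|k-q\|\le\rho\|q\|-s$. Then
$$s+\|k-q\|\le\rho\|q\|-\rho\|k-q\|\le\rho\|k\|,$$
so $D(q,s)\subset D(k,\rho\|k\|)\subset P(x)$. $\square$

**Remark 3.1.** Intersecting the ordering cones over one neighborhood is a common device in this subject (see [1, 2, 7]). We intersect the enlarged cones and let the neighborhood shrink. The index in (ii) may depend on $q$, and this pointwise information is all that a weak-star limit requires.

## 4. Optimality Conditions

We use the constructions of [4]. Let $Z$ be an Asplund space and let $\Omega\subset Z$ be closed around $\bar z\in\Omega$. For $z\in\Omega$, the Fréchet normal cone $\widehat N(\Omega,z)$ consists of the $z^*\in Z^*$ such that
$$z^*(u-z)\le o(\|u-z\|)\quad\text{as }u\to z,\ u\in\Omega.$$
The limiting normal cone $N(\Omega,\bar z)$ consists of the weak-star limits of sequences $z_n^*\in\widehat N(\Omega,z_n)$ with $z_n\in\Omega$ and $z_n\to\bar z$. The normal coderivative of $F$ is given by
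$$D^*F(\bar x,\bar y)(y^*)=\{x^*\in X^*\mid(x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\}.$$

Reflexive spaces are Asplund, and so is a product of two Asplund spaces. The dual unit ball of an Asplund space is weak-star sequentially compact (see [4, 8]). Our only other tool is the approximate extremal principle ([9]; [4, Theorem 2.20]).

**Lemma 4.1** (Extremal principle). *Let $Z$ be an Asplund space, and let $\Omega_1,\Omega_2\subset Z$ be closed around $\bar z\in\Omega_1\cap\Omega_2$. Suppose that there are a neighborhood $V$ of $\bar z$ and a sequence $a_j\to0$ with $\Omega_1\cap(\Omega_2-a_j)\cap V=\emptyset$ for all $j$. Then, for every $\eta>0$, there are $z_i\in\Omega_i\cap D(\bar z,\eta)$ and $z_i^*\in\widehat N(\Omega_i,z_i)$, $i=1,2$, such that*
$$\|z_2^*\|=1,\qquad\|z_1^*+z_2^*\|\le\eta.$$

The statement in [4] is normalized differently: it gives two opposite functionals of norm $1/2$, each within an arbitrarily small $\theta$ of the corresponding normal cone. Replace them by such nearby normals and divide both by the norm of the second. For $\theta\le1/4$, the sum then has norm at most $8\theta$, which gives the form above.

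We can now prove the exact multiplier rule.

**Theorem 4.1.** *Let $X$ and $Y$ be Asplund spaces, let $F,K:X\rightrightarrows Y$, and let $\operatorname{Gr}F$ be closed around $(\bar x,\bar y)\in\operatorname{Gr}F$. Suppose that $Q$ contains a nonzero element and that $(\bar x,\bar y)$ is a local nondominated element of $F$ with respect to a $\rho$-enlargement of $K$ near $\bar x$. Then there is $v^*\in D_{Y^*}$ such that*
$$0\in D^*F(\bar x,\bar y)(v^*)\qquad\text{and}\qquad v^*(q)\ge\rho\|q\|,\quad\forall q\in Q. \tag{4.1}$$

*Proof.* Take $U_n$ and $C_n$ from Proposition 3.1, and fix $e\in Q\setminus\{0\}$. By part (ii) of that proposition, $e\in\operatorname{int}C_n$ for all large $n$, and we consider only such $n$. As $C_n$ is a convex cone different from $Y$,
$$\operatorname{cl}C_n+te\subset\operatorname{int}C_n\subset C_n\setminus\{0\},\quad\forall t>0.$$
The closed set $S_n=X\times(\bar y-\operatorname{cl}C_n)$ contains $(\bar x,\bar y)$, and
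$$\operatorname{Gr}F\cap\big(S_n-(0,te)\big)\cap(U_n\times Y)=\emptyset,\quad\forall t>0.$$
Indeed, a point $(x,y)$ of this intersection would satisfy $\bar y-y\in C_n\setminus\{0\}$, contrary to Proposition 3.1 (i).

Thus Lemma 4.1 applies to $\operatorname{Gr}F$ and $S_n$. From each of its points, $S_n$ contains the ray in every direction $(h,-c)$ with $h\in X$ and $c\in C_n$. Hence all its Fréchet normals lie in $\{0\}\times C_n^+$. Taking $\eta=1/n$, we obtain points $(x_n,y_n)\in\operatorname{Gr}F$ converging to $(\bar x,\bar y)$, normals $z_n^*\in\widehat N(\operatorname{Gr}F,(x_n,y_n))$, and functionals $v_n^*\in C_n^+$ with
$$\|v_n^*\|=1,\qquad\|z_n^*+(0,v_n^*)\|\le1/n.$$
Along a subsequence, $v_n^*$ converges weak-star to some $v^*\in D_{Y^*}$. Along the same subsequence, $z_n^*$ converges weak-star to $(0,-v^*)$. Therefore $0\in D^*F(\bar x,\bar y)(v^*)$.

Finally, let $q\in Q\setminus\{0\}$ and $0<s<\rho\|q\|$. By Proposition 3.1 (ii), for large $n$ the norm-one functional $v_n^*$ is nonnegative on $D(q,s)$, that is, $v_n^*(q)\ge s$. Hence $v^*(q)\ge s$. Letting $s\uparrow\rho\|q\|$ gives (4.1). $\square$

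The theorem of Durea, Florea, Maxim and Strugariu follows by rescaling $v^*$. In that theorem the cones $K(x)$, $x\in U$, are enlarged as described in [1, Remark 4.3]. This means that Definition 2.1 is applied to all of them with one functional $\ell\in Y^*$ which satisfies, for some $\alpha>0$,
$$\ell(y)\ge\alpha\|y\|,\quad\forall x\in U,\ \forall y\in K(x). \tag{4.2}$$
We keep all the original assumptions in the statement.

**Corollary 4.1** ([1, Theorem 5.1]). *Let $X$ be Asplund, $Y$ reflexive, $F,K:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{Gr}F$. Assume that, for some neighborhood $U$ of $\bar x$:*

(i) *for each $x\in U$, $K(x)$ is a closed convex pointed cone with a closed bounded base $\Theta(x)$;*

(ii) *the set $\bigcup_{x\in U}\Theta(x)$ is bounded and its closure does not contain $0$;*

(iii) *for some nonzero $e\in\bigcap_{x\in U}K(x)$ and some $L>0$,*
$$F(x)\subset F(z)-L\|x-z\|e+K(z),\quad\forall x,z\in U;$$

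(iv) *$\operatorname{Gr}F$ is locally closed, and $\operatorname{cone}(F(V)-\bar y+te)$ is weakly closed whenever $t>0$ and the closed neighborhood $V$ of $\bar x$ are small enough.*

*Let $(\bar x,\bar y)$ be a local nondominated element of $F$ with respect to $K^{(4)\bar\varepsilon}$, where $\bar\varepsilon>0$ and the enlargement is built as just described. Then, for every $\delta>0$, there are $\varepsilon>0$, a point $(x,y)\in\operatorname{Gr}F\cap D\big((\bar x,\bar y),\frac{\delta}{1+\delta}\big)$ and $y^*\in(Q^{(4)\varepsilon})^+$ with $y^*(e)=\frac1{1+\delta}$ such that*
$$0\in D^*F(x,y)\left(y^*+\sqrt{\tfrac{\delta}{1+\delta}}\,D_{Y^*}\right)+\sqrt{\tfrac{\delta}{1+\delta}}\,D_{X^*}. \tag{4.3}$$

*Proof.* By (4.2) and Lemma 2.1, $K^{(4)\bar\varepsilon}$ is a $\rho$-enlargement of $K$ near $\bar x$ for some $\rho>0$. Since $e\in Q\setminus\{0\}$, Theorem 4.1 gives $v^*\in D_{Y^*}$ satisfying (4.1).

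Let $m$ be any functional with which the enlargements of $Q$ are built. One may take $m=\ell$, since $Q\subset K(\bar x)$. Put $\varepsilon=\rho/\|m\|$. For $q\in Q\cap A_m$ we have $\|q\|\ge1/\|m\|$, and so $v^*(q)\ge\varepsilon$. As $\|v^*\|\le1$, it follows that $v^*(u)\ge0$ whenever $d(u,Q\cap A_m)\le\varepsilon$. Thus $v^*\in(Q^{(4)\varepsilon})^+$.

Since $v^*(e)\ge\rho\|e\|>0$, we can take
$$(x,y)=(\bar x,\bar y),\qquad y^*=\frac{v^*}{(1+\delta)\,v^*(e)}.$$
Then $y^*\in(Q^{(4)\varepsilon})^+$, $y^*(e)=\frac1{1+\delta}$ and $0\in D^*F(\bar x,\bar y)(y^*)$, which implies (4.3). $\square$

**Remark 4.1.** (i) The proof uses neither the inclusion in (iii) nor the weak closedness in (iv), and it needs $Y$ only to be Asplund. Both error terms in (4.3) can be dropped, the point $(x,y)$ can be taken to be $(\bar x,\bar y)$, and $\varepsilon$ can be chosen independently of $\delta$.

(ii) The common functional in (4.2) is part of the definition of the enlargement in [1], but our proof does not depend on it. Under assumptions (i) and (ii), there are $\mu,M>0$ with $\mu\le\|b\|\le M$ for all $b\in\bigcup_{x\in U}\Theta(x)$. Separating $\Theta(x)$ from $B(0,\mu)$ gives a norm-one functional $\ell_x$ with $\ell_x(y)\ge(\mu/M)\|y\|$ on $K(x)$. If each $K(x)$ is enlarged with its own $\ell_x$, Lemma 2.1 still gives one $\rho$ for all $x\in U$, and the corollary holds with the same proof.

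**Remark 4.2.** Working with exact minima also avoids two difficulties in the argument printed in [1]. First, the Ekeland principle places $(x,y)$ there within $\sqrt{\delta/(1+\delta)}$ of $(\bar x,\bar y)$, while the statement has the smaller radius $\delta/(1+\delta)$.

Second, nondomination is used there only through the relation
$$(F(U_\delta)-\bar y+\delta e)\cap(-Q)=\emptyset,$$
where the neighborhood $U_\delta$ depends on $\delta$ and need not contain the first component of the Ekeland point in its interior. This relation does not by itself imply (4.3). Take $X=Y=\mathbb R$, $F(x)=\{x\}$, $K\equiv[0,\infty)$, $e=1$ and $(\bar x,\bar y)=(0,0)$. The relation holds with $U_\delta=[-\delta/2,\delta/2]$. However, $D^*F(x,x)(v)=\{v\}$, so (4.3) would require $\frac1{1+\delta}\le2\sqrt{\frac{\delta}{1+\delta}}$, which fails for small $\delta$. The origin is not nondominated in this example, so the example concerns only the intermediate step. Corollary 4.1 establishes the theorem as stated.

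**Remark 4.3.** (i) For a fixed cone, coderivative rules of this kind are known from the work of Zheng and Ng [3]. Their derivation from the extremal principle is standard (see [4, Section 5.3]), and we borrow it in the proof of Theorem 4.1. The closest formulation is that of Cuong, Kruger and Thao [5, Section 3], who obtain approximate conditions by separating $\operatorname{Gr}F$ from product sets that may vary with the tolerance. What we add is the choice of the cones $C_n$ and the resulting uniform positivity of the limit multiplier on $Q$.

(ii) The sum rule [4, Theorem 3.36] used in [1] is itself derived from the extremal principle, so Lemma 4.1 is already among the ingredients of the original argument.

(iii) Other necessary conditions under variable order are obtained in [7] by the extremal principle, and in [2, 10, 11] by means of openness results.
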